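# Using Random Stages for Exploitation-Exploration Trade-offs with Linear Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the $\tilde O(\sqrt{Td})$ regret bound of Auer (2002) for associative reinforcement learning with linear value functions. Earlier proofs pass each trial through a hierarchy of confidence intervals and eliminate alternatives along the way. We instead assign each trial to a random stage and choose by exponential weights. The analysis then consists of one exponential moment, one determinant, and the Azuma-Hoeffding inequality.

The resulting bound is also stronger. For $T$ trials, $K$ alternatives and dimension $d$, the regret is at most $19\sqrt{Td\,\log_2(1+T/d)\ln(2eK/\delta)}$ with probability $1-\delta$.

**Keywords:** Online Learning, Bandit Problem, Linear Value Function, Exponential Weights

## 1. Introduction

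This paper is concerned with Theorem 6 of Auer (2002). It shows that regret $\tilde O(\sqrt{Td})$ is achievable when the expected rewards are linear in $d$-dimensional feature vectors which change from trial to trial. (We do not treat the separate result of that paper on shifting bandits, for which see Neu, 2015.)

The obstacle to such a bound is dependence. Rewards influence later choices, so the coefficients of a least squares estimate depend on the noise which they multiply. Auer's remedy is to divide the data into stages such that the rewards of a stage influence only higher stages. In his algorithm the stage of a trial is determined by the widths of confidence intervals, and much of the proof serves to control this rule.

We show that the stage can be drawn uniformly at random. Independence is then immediate. Moreover, the expected loss in a trial becomes an average over the stages, and exponential weights control exactly such an average.

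In Section 2 we state the theorem and review its known proofs. In Section 3 we give the new algorithm and its analysis. The simplification comes from changing the algorithm, as it did for Chu et al. (2011). Since Auer's statement names his own algorithm, Appendix A proves it for that algorithm as well, by a shortened form of the known argument.

## 2. Associative Reinforcement Learning with Linear Value Functions

The model goes back to Abe and Long (1999). In trial $t=1,\dots,T$ the learner sees vectors $\mathbf z_1(t),\dots,\mathbf z_K(t)\in\mathbf R^d$, chooses an alternative $i(t)$, and observes only the reward $x_{i(t)}(t)$. The rewards $x_i(t)\in[0,1]$ are independent with means $\mu_i(t)=\mathbf f\cdot\mathbf z_i(t)$, where $\mathbf f$ is unknown. The vectors $\mathbf f$ and $\mathbf z_i(t)$ have Euclidean norm at most 1. They are otherwise arbitrary, but fixed in advance.[^1] If $i^*(t)$ maximizes $\mu_i(t)$, the regret is

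$$B(T)=\sum_{t=1}^T\left(x_{i^*(t)}(t)-x_{i(t)}(t)\right).$$

Throughout, $T\ge2$ and $0<\delta<1$, and a prime denotes transposition. We write

$$\Delta_i(t)=\mu_{i^*(t)}(t)-\mu_i(t)\in[0,1],\qquad \Lambda=1+\ln\frac{2KT\ln T}{\delta}.$$

**Theorem 1 (Auer, 2002, Theorem 6)** *There is an algorithm, namely* SupLinRel *with parameter $\delta/(1+\ln T)$, for which with probability at least $1-\delta$*

$$B(T)\le44\,\Lambda^{3/2}\sqrt{Td}+2\sqrt T. \tag{1}$$

We have restored the $\delta$ inside the logarithm, which is dropped in the printed statement and in the last line of its proof.[^2]

The simplest proof known to us uses the algorithm SupLinUCB of Chu et al. (2011), which is based on ridge regression. It replaces Auer's eigenvalue estimates by a determinant argument (Abbasi-Yadkori et al., 2011, Lemma 11). Besides that argument and a final martingale bound, it needs

1. an independence lemma for stages which are selected from the data,
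2. confidence intervals which hold simultaneously for all trials, stages and alternatives,
3. an induction showing that elimination keeps the best alternative and removes the bad ones,
4. a bound on the number of trials in each stage, followed by a summation over the stages and the exploitation trials.

Li et al. (2019) refine the same scheme and reach expected regret $O(\sqrt{Td\ln T\ln K})$ up to iterated logarithms. Other short arguments either require the same feature vectors in all trials (Lattimore and Szepesvári, 2020, Chapter 22) or lose a factor $\sqrt d$ (Abbasi-Yadkori et al., 2011).

In our proof item 1 holds by construction, and items 2 to 4 are replaced by one exponential moment. We use two standard facts without proof (Hoeffding, 1963; Azuma, 1967).

**(H1)** If $\xi$ has mean zero and lies in an interval of length 1, then $\mathbf E\,e^{u\xi}\le e^{u^2/8}$ for all real $u$.

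**(H2)** Let $X_1,\dots,X_m$ be adapted to a filtration $(\mathcal F_t)$, with $X_t$ in a fixed interval of length $c_t$. For $u>0$, the probability that $\sum_t(X_t-\mathbf E[X_t\mid\mathcal F_{t-1}])$ exceeds $\sqrt{u\sum_tc_t^2/2}$ is at most $e^{-u}$.

## 3. Exponential Weights over Random Stages

### 3.1 The Algorithm

Algorithm StageHedge (Figure 1) keeps $S$ ridge regression estimates on disjoint sets of trials. In every trial each stage gives each alternative a score, which is an estimate of its mean plus a bonus for the variance of that estimate. A random stage then makes the choice, using only the scores of the stages below it, and stores the result.

---

**Algorithm StageHedge**

**Parameter:** The number of stages $S$.

**Initialization:** $V_s=I/S\in\mathbf R^{d\times d}$ and $\mathbf b_s=\mathbf 0\in\mathbf R^d$ for $s=1,\dots,S$.

**Repeat for** $t=1,\dots,T$

1. For all $s$ and $i$ set $v_{s,i}(t)=\min\{1,\ \mathbf z_i(t)'V_s^{-1}\mathbf z_i(t)\}$ and
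$$y_{s,i}(t)=v_{s,i}(t)+\begin{cases}\mathbf z_i(t)'V_s^{-1}\mathbf b_s&\text{if }v_{s,i}(t)<1,\\ 1/2&\text{otherwise.}\end{cases}$$

2. For $s=1,\dots,S+1$ define a probability distribution on the alternatives by
$$p_{s,i}(t)\ \propto\ \exp\Big\{\sum_{r<s}y_{r,i}(t)\Big\}.$$

3. Draw $s(t)$ uniformly from $\{1,\dots,S\}$, and choose $i(t)=i$ with probability $p_{s(t),i}(t)$.

4. With $\mathbf z=\mathbf z_{i(t)}(t)$, add $\mathbf z\mathbf z'$ to $V_{s(t)}$ and $x_{i(t)}(t)\,\mathbf z$ to $\mathbf b_{s(t)}$.

---

*Figure 1: Algorithm StageHedge*

Several ingredients are borrowed. The one-way flow of information between stages is Auer's. The weights are those of Hedge (Freund and Schapire, 1997), and a variance bonus in the exponent is the device of Exp3.P (Auer et al., 2002). Exponential weights on sums of optimistic regression estimates occur in policy optimization (Cai et al., 2020; Liu et al., 2023), where the estimates succeed each other in time. For bonuses quadratic in the width see Xu and Zeevi (2020) and Oh and Lee (2026). Running an online algorithm along a chain of learners within one trial is familiar from online boosting (Brukhim et al., 2020). What we add is the random assignment of trials to such a chain, which lets these tools handle arbitrary sequences of feature vectors.

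**Theorem 2** *Let $D=d\log_2(1+T/d)$ and $L=\ln(2eK/\delta)$. If* StageHedge *is run with $S=\lfloor\sqrt{TL/D}\rfloor$, then with probability at least $1-\delta$*

$$B(T)\le19\sqrt{TDL}.$$

Since $L\le\Lambda$ and $D\le2d\Lambda$, this is at most $27\,\Lambda\sqrt{Td}$. Thus Theorem 2 gives the bound (1) for all $T$, $K$, $d$ and $\delta$.

### 3.2 Proof of Theorem 2

We first consider a single trial. Lemma 3 compares the scores given by one stage. Lemma 4 multiplies these comparisons over the stages and shows that the expected loss is not much larger than eight times the expected bonus. Lemma 5 then bounds the sum of the bonuses over all trials.

We begin with independence. Generate each $i(t)$ from $p_{s(t)}(t)$ by means of an independent uniform random number, and condition on these numbers and on $s(1),\dots,s(T)$. A choice made by stage $s$ uses only data of lower stages. By induction on $s$, it is a function of the rewards in the trials $\tau$ with $s(\tau)<s$. Let $\mathbf E_s$ denote expectation when we condition on those rewards as well. Since all rewards are independent, we have:

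> $(*)$ Under $\mathbf E_s$, the vectors stored at stage $s$ and all $p_{r,i}(t)$ and $v_{r,i}(t)$ with $r\le s$ are constants. The rewards stored at stage $s$ are independent and have their original distributions.

In the next two lemmas we fix $t$, omit it from the notation, and write $j=i^*(t)$.

**Lemma 3** *For every stage $s$ and every alternative $i$,*

$$\mathbf E_s\exp\{y_{s,i}-y_{s,j}\}\le\exp\left\{\tfrac1S+\tfrac74v_{s,i}-\Delta_i\right\}.$$

**Proof.** We omit the index $s$ as well. Let the columns of $Z$ be the vectors stored at this stage before trial $t$. Let $\boldsymbol\xi$ be the vector of their rewards minus their means. Then $V=I/S+ZZ'$ and $\mathbf b=V\mathbf f-\mathbf f/S+Z\boldsymbol\xi$. We claim that for every $i$

$$y_i=\mu_i+v_i+c_i+\mathbf a_i\cdot\boldsymbol\xi,\qquad\|\mathbf a_i\|^2\le v_i,\qquad|c_i|\le\tfrac12\left(v_i+\tfrac1S\right), \tag{2}$$

where $\mathbf a_i$ and $c_i$ are constants under $\mathbf E_s$.

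If $v_i=1$, take $\mathbf a_i=\mathbf 0$ and $c_i=\frac12-\mu_i$. Otherwise take $\mathbf a_i=Z'V^{-1}\mathbf z_i$ and $c_i=-\mathbf z_i'V^{-1}\mathbf f/S$. Then $\|\mathbf a_i\|^2\le v_i$ because $ZZ'\preceq V$. Since $\mathbf f'V^{-1}\mathbf f\le S$, the Cauchy-Schwarz inequality gives $|c_i|\le\sqrt{v_i/S}\le\frac12(v_i+\frac1S)$. This proves (2).

By $(*)$ and (H1),

$$\ln\mathbf E_s\exp\{(\mathbf a_i-\mathbf a_j)\cdot\boldsymbol\xi\}\le\tfrac18\|\mathbf a_i-\mathbf a_j\|^2\le\tfrac14(v_i+v_j).$$

Hence (2) yields $\ln\mathbf E_s\,e^{y_i-y_j}\le\frac1S-\Delta_i+(v_i-v_j)+\frac34(v_i+v_j)$. The coefficient of $v_j$ is negative, so this term can be dropped. □

The last step is the purpose of the bonus. It cancels the uncertainty about the best alternative, which the algorithm may never try.

**Lemma 4** *Let $g_s=\sum_ip_{s,i}(\Delta_i-8v_{s,i})$ and $G=\frac1S\sum_{s=1}^Sg_s$. Then $\mathbf E\exp\{\frac35SG\}\le eK$.*

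**Proof.** For $v,\Delta\in[0,1]$ we have

$$e^{7v/4-\Delta}\le e^{-\Delta}+\left(e^{7v/4}-1\right)\le1-\tfrac35(\Delta-8v).$$

The second step uses convexity, $1-e^{-1}\ge\frac35$ and $e^{7/4}-1\le\frac{24}5$. By the definition of the probabilities, $(*)$ and Lemma 3,

$$\mathbf E_s\,\frac{p_{s,j}}{p_{s+1,j}}=\sum_ip_{s,i}\,\mathbf E_s\,e^{y_{s,i}-y_{s,j}}\le e^{1/S}\left(1-\tfrac35g_s\right)\le\exp\left\{\tfrac1S-\tfrac35g_s\right\}.$$

Therefore $M_s=\exp\{\frac35\sum_{r<s}g_r\}/p_{s,j}$ satisfies $\mathbf E_sM_{s+1}\le e^{1/S}M_s$. As $M_1=K$, we get $\mathbf EM_{S+1}\le eK$. The lemma follows from $p_{S+1,j}\le1$. □

The third lemma is the usual determinant argument, applied to all stages at once.

**Lemma 5** *Start with $V_1=\dots=V_S=I/S$ and make at most $T$ updates, each replacing some $V_s$ by $V_s+\mathbf z\mathbf z'$ with $\|\mathbf z\|\le1$. Then the numbers $v=\min\{1,\mathbf z'V_s^{-1}\mathbf z\}$, taken just before the updates, sum to at most $SD$.*

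**Proof.** The product $\prod_s\det(SV_s)$ starts at 1, and an update multiplies it by $1+\mathbf z'V_s^{-1}\mathbf z\ge2^v$. At the end it is a product of $Sd$ positive eigenvalues whose sum is at most $Sd+ST$. By the inequality of arithmetic and geometric means it is at most $(1+T/d)^{Sd}=2^{SD}$. □

**Proof of Theorem 2.** Let $v(t)=v_{s(t),i(t)}(t)$ and

$$X(t)=x_{i^*(t)}(t)-x_{i(t)}(t)-8v(t)\in[-9,1].$$

Because $s(t)$ is uniform, the expectation of $X(t)$ given the first $t-1$ trials is the quantity $G(t)$ of Lemma 4. By (H2),

$$\sum_tX(t)\le\sum_tG(t)+\sqrt{50\,TL}$$

except with probability $e^{-L}\le\delta/2$. By convexity and Lemma 4,

$$\mathbf E\exp\Big\{\frac{3S}{5T}\sum_tG(t)\Big\}\le\frac1T\sum_t\mathbf E\exp\left\{\tfrac35SG(t)\right\}\le eK.$$

So Markov's inequality gives $\sum_tG(t)\le5TL/(3S)$ except with probability $eKe^{-L}=\delta/2$. Together with Lemma 5 we obtain, with probability at least $1-\delta$,

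$$B(T)=\sum_tX(t)+8\sum_tv(t)\le\frac{5TL}{3S}+\sqrt{50\,TL}+8SD.$$

Finally $1\le D\le T/\ln2\le TL$, so that $S\ge1$ and $\frac12\sqrt{TL/D}\le S\le\sqrt{TL/D}$. The right-hand side is therefore at most $(\frac{10}3+\sqrt{50}+8)\sqrt{TDL}\le19\sqrt{TDL}$. □

**Remark 6** *Li et al. (2019) allow means in $[-1,1]$ and 1-sub-Gaussian noise. In their model, halve the rewards and replace the default estimate $1/2$ by $0$. The noise then satisfies the conclusion of (H1), and Lemmas 3 to 5 hold as stated. Jensen's inequality in Lemma 4 bounds the expected regret on the original scale by*

$$2\left(\frac{5T\ln(eK)}{3S}+8SD\right).$$

*With $S$ chosen as in Theorem 2 for $\delta=1/2$, this is $O(\sqrt{Td\ln K\ln(T/d)})$ when $K\ge2$ and $T\ge2d$. It matches their lower bound, which holds for $K\le2^{d/2}$ and $T\ge d(\log_2K)^{1+\epsilon}$, and it removes the iterated logarithms from their upper bound.*

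## 4. Conclusion

Once the stage of a trial is drawn at random, the $\tilde O(\sqrt{Td})$ bound follows from an exponential weights calculation within a single trial. No alternative is eliminated, no stage is counted, and no union bound over trials, stages or alternatives is taken. The logarithmic factors improve as a result.

The cost is computational. StageHedge is randomized and keeps about $\sqrt{T/d}$ regression estimates, where SupLinRel keeps about $\ln T$. We do not know whether an equally short proof exists for logarithmically many stages.

## Appendix A. The Bound for Algorithm SupLinRel

Here we prove (1) for Auer's own algorithm. Nothing in Section 3 depends on this appendix. The first two steps below are his. The third uses Lemma 5 in place of his eigenvalue perturbation lemmas and his bound on the sizes of the stages.

**The algorithm.** Let $\delta_0=\delta/(1+\ln T)$ and $\ell=\ln(2TK/\delta_0)$. Consider a stage which has stored the columns of $Z$ with rewards $\mathbf x$. Let $\mathbf u_i$ be the projection of $\mathbf z_i(t)$ on the eigenspaces of $ZZ'$ with eigenvalues below 1. Let $\mathbf a_i$ be the shortest vector with $Z\mathbf a_i=\mathbf z_i(t)-\mathbf u_i$, and put

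$$w_i=\sqrt\ell\,\|\mathbf a_i\|+\|\mathbf u_i\|,\qquad\mathrm{ucb}_i=\mathbf a_i\cdot\mathbf x+w_i.$$

A trial starts at stage $s=1$ with $A=\{1,\dots,K\}$ and follows the first rule that applies.

- **(a)** If $w_i>2^{-s}$ for some $i\in A$, choose the first such $i$ and store the trial at stage $s$.
- **(b)** If $w_i\le1/\sqrt T$ for all $i\in A$, choose an $i\in A$ with the largest $\mathrm{ucb}_i$ and store nothing.
- **(c)** Otherwise delete from $A$ all $i$ with $\mathrm{ucb}_i<\max_{k\in A}\mathrm{ucb}_k-2\cdot2^{-s}$ and go to stage $s+1$.

**Proof of Theorem 1.** As $B(T)\le T$, we may assume $T>44^2$. At most $S=\lceil\frac12\log_2T\rceil\le\ln T$ stages are used, and $S,\ell\le\Lambda$.

*Confidence.* Let $Q$ be the set of pairs $(t,i(t))$ stored at stage $s$ during the whole run. Changing the rewards indexed by $Q$ does not change $Q$, since lower stages never read them and rule (a) reads no rewards. Thus for each fixed set $Q_0$ the event $Q=Q_0$ is determined by the rewards outside $Q_0$. Given this event, the vectors $\mathbf a_i,\mathbf u_i$ of stage $s$ are constants, and its stored rewards are independent with their original distributions. Now

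$$\mathbf a_i\cdot\mathbf x-\mu_i=\mathbf a_i\cdot(\mathbf x-Z'\mathbf f)-\mathbf f\cdot\mathbf u_i.$$

By (H2) this exceeds $w_i$ in absolute value with probability at most $2e^{-2\ell}\le\delta_0/(TK)$. Except with probability $S\delta_0$, we therefore have $\mu_i\le\mathrm{ucb}_i\le\mu_i+2w_i$ for all stages, trials and alternatives. We assume this in the next two steps.

*Elimination.* When (c) applies, all widths in $A$ are at most $2^{-s}$. The best alternative $j=i^*(t)$ is never deleted, since $\mathrm{ucb}_j\ge\mu_j\ge\mu_k\ge\mathrm{ucb}_k-2\cdot2^{-s}$ for all $k\in A$. Every surviving $i$ satisfies

$$\mu_i\ge\mathrm{ucb}_i-2\cdot2^{-s}\ge\mathrm{ucb}_j-4\cdot2^{-s}\ge\mu_j-8\cdot2^{-(s+1)}.$$

So every alternative that reaches stage $s$ has $\Delta_i\le8\cdot2^{-s}$, which is trivial for $s=1$. A choice by (a) thus has $\Delta_i\le8w_i$. A choice by (b) has $\Delta_i\le\mathrm{ucb}_i-\mu_i\le2/\sqrt T$.

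*Summation.* Let a vector $\mathbf z$ chosen by (a) have coordinates $\tilde z_k$ in an orthonormal eigenbasis of $ZZ'$, with eigenvalues $\lambda_k$. By the Cauchy-Schwarz inequality and $\max\{\lambda_k,1\}\ge\frac12(\lambda_k+\frac1S)$,

$$\frac{w_i^2}{\ell+1}\le\|\mathbf a_i\|^2+\|\mathbf u_i\|^2=\sum_k\frac{\tilde z_k^2}{\max\{\lambda_k,1\}}\le2\min\left\{1,\ \mathbf z'(I/S+ZZ')^{-1}\mathbf z\right\}.$$

By Lemma 5 the squared widths of the stored trials sum to at most $2(\ell+1)SD\le8d\Lambda^3$. Another use of Cauchy-Schwarz gives

$$\sum_t\Delta_{i(t)}(t)\le8\sqrt{8Td\Lambda^3}+2\sqrt T.$$

By (H2), $B(T)$ exceeds the left-hand side by more than $\sqrt{2T\Lambda}$ with probability at most $e^{-\Lambda}\le\delta_0$. The total failure probability is at most $(S+1)\delta_0\le\delta$. Otherwise $B(T)\le25\,\Lambda^{3/2}\sqrt{Td}+2\sqrt T$, which implies (1). □

[^1]: This is also Auer's setting, and his Lemma 14 relies on it. If the feature vectors may depend on the history, Jin (2026) proves a lower bound $\Omega(K^{1/4}\sqrt{Td})$ for Gaussian noise, $2\le K\le d$ and $T\ge d^2$.

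[^2]: No algorithm satisfies the $\delta$-free bound for all $\delta$. Take the two coordinate vectors of $\mathbf R^2$ as features, Bernoulli rewards, and $\mathbf f=(\frac23,\frac13)$ or $(\frac13,\frac23)$. If an algorithm observes only zeros, then one of the alternatives is chosen at least $T/2$ times with probability at least $1/2$. Let this be the worse alternative. In each trial the chosen alternative pays 0 and the other pays 1 with probability at least $1/9$. Hence $B(T)\ge T/2$ with probability at least $9^{-T}/2$.
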